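# On predictive density estimation for Gamma models with constraints on several scale parameters

Claude

*Autonomous unpublished manuscript*

SUMMARY

We consider $d$ independent Gamma models with known shapes, whose vector of log-scales is restricted to a closed convex set $K\ne\mathbb R^d$ with non-empty interior. For $d=1$ and Kullback-Leibler loss, L'Moudden, Marchand, Kortbi and Strawderman (2017) proved that the Bayes predictive density for the non-informative prior truncated to $K$ dominates the minimum risk equivariant predictive density. We determine, in every dimension, the sets $K$ for which this holds for all shapes. They are the sets defined by bounds on products of powers of the scales, with no scale appearing in two products. For these sets, dominance also holds under every power divergence of positive index, including the Hellinger and chi-square losses. For arbitrary $K$ as above, we show that the Kullback-Leibler risk is at most $d\log(1+\tau)$, where $\tau$ is the largest ratio of a future shape to the corresponding observed shape, and we give a nearly matching lower bound for the worst $K$. When the future and observed shapes are proportional, it follows that truncation can increase the Kullback-Leibler risk, unlike in the normal model, but only by a factor less than 2. The constant 2 is best possible.

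AMS 2020 subject classifications: 62C10, 62C20, 62F15, 62F30

Keywords and phrases: Alpha-divergence; Convex constraint; Dominance; Gamma; Kullback-Leibler loss; Minimax; Order restriction; Predictive density.

## 1 Introduction

Prior information on scale parameters often links several populations. Two variances may be ordered, a ratio of mean lifetimes may be bounded, or a total may have a known ceiling. The simplest Bayesian way to use such information is to truncate the non-informative prior. This paper studies when doing so is guaranteed to improve prediction.

We work with independently distributed

$$X_i|\beta\sim \mathrm{Ga}(\alpha_i,\beta_i),\qquad Y_i|\beta\sim \mathrm{Ga}(\nu_i,\beta_i),\qquad i=1,\dots,d, \tag{1}$$

where the shapes $\alpha_i,\nu_i>0$ are known. The parameter $\theta=(\log\beta_1,\dots,\log\beta_d)$ belongs to a *convex constraint* $K$, by which we always mean a closed convex subset of $\mathbb R^d$ with non-empty interior. An estimate $\hat q$ of the density $q(\cdot|\theta)$ of $Y$ is evaluated by the power divergence of index $\gamma>0$:

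$$L_\gamma(\theta,\hat q)=\frac{1-\int q(y|\theta)^\gamma\,\hat q(y)^{1-\gamma}dy}{\gamma(1-\gamma)}\quad(\gamma\neq1),\qquad L_1(\theta,\hat q)=\int q(y|\theta)\log\frac{q(y|\theta)}{\hat q(y)}\,dy .$$

These losses are also known as alpha-divergences. Up to constant factors, $\gamma=\frac12,1,2$ give the squared Hellinger, Kullback-Leibler and chi-square losses. The risk is $R_\gamma(\theta,\hat q)=E_\theta L_\gamma(\theta,\hat q(\cdot;X))$.

For the loss in use, $\hat q_K$ denotes the generalized Bayes predictive density for the prior $\mathbb I_K(\theta)\,d\theta$, which is the truncation of $\prod_i d\beta_i/\beta_i$. The choice $K=\mathbb R^d$ gives the minimum risk equivariant density $\hat q_0$.

We call $K$ a *block constraint* if

$$K=\{\theta:\ a_j\le c_j\cdot\theta\le b_j,\ \ j=1,\dots,m\}, \tag{2}$$

where $m\ge1$, the non-zero vectors $c_j$ have pairwise disjoint supports, and $-\infty\le a_j<b_j\le\infty$ with $a_j,b_j$ not both infinite. Such a constraint bounds the products $\prod_i\beta_i^{c_{ji}}$.

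Our starting point is Theorem 3.1 of L'Moudden et al. (2017), which concerns $d=1$ and $\gamma=1$. It states that $\hat q_K$ dominates $\hat q_0$, and that for a bounded interval it also dominates the Bayes densities which use only one of the two bounds. Our findings are the following.

- **(A)** For every block constraint, all shapes and every $\gamma>0$, $\hat q_K$ dominates $\hat q_0$ (Theorem 3.1). We identify the points where the two risks are equal, and those where the risk of $\hat q_K$ is largest. For $\gamma=1$, $\hat q_K$ also dominates every Bayes density obtained by discarding some of the bounds.

- **(B)** No other convex constraint has this property. If $K\neq\mathbb R^d$ is not a block constraint, Kullback-Leibler dominance fails for some arbitrarily large integer shapes (Theorem 3.2).

- **(C)** Let $\tau=\nu_j/\alpha_j$ be the largest of the ratios $\nu_i/\alpha_i$. The supremum of $R_1(\theta,\hat q_K)$ over all convex constraints $K$ and all $\theta\in K$ lies between $d\log(1+\tau)-\alpha_j-\nu_j$ and $d\log(1+\tau)$ (Theorem 4.1).

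- **(D)** For $\nu=\tau\alpha$ and every convex constraint, $R_1(\theta,\hat q_K)<2R_1(\theta,\hat q_0)$ on $K$. No smaller constant works for all dimensions and shapes (Corollary 4.1).

One-sided bounds with $d=1$ and $\gamma=1$ were first treated by Kubokawa et al. (2013). For normal models with covariance matrices proportional to the identity, Fourdrinier et al. (2011) obtained Kullback-Leibler dominance for every convex constraint, building on Hartigan (2004). Finding (D) shows that the Gamma analogue of their result is false and measures by how much. Marchand and Sadeghkhani (2018) study constraints on a difference of normal means. Sadeghkhani and Ahmed (2019) derive a Bayes predictive density for two ordered Gamma scales and evaluate it numerically. For model (1) without constraints, Komaki (2026) and Li and Komaki (2026) show that $\hat q_0$ is Kullback-Leibler admissible if and only if $d\le2$.

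## 2 Bayes predictive densities

Functions, products and quotients of vectors are taken coordinatewise. Let $Z_\alpha$ be the vector of logarithms of independent $\mathrm{Ga}(\alpha_i,1)$ variables, with density $f_\alpha(z)=\prod_i\exp(\alpha_iz_i-e^{z_i})/\Gamma(\alpha_i)$. Set

$$M_{K,\alpha}(z)=P(z-Z_\alpha\in K)=\int_Kf_\alpha(z-u)\,du .$$

Throughout, we write $p=1/\gamma$, $\kappa=\alpha+\gamma\nu$, and

$$g(r)=\frac{r^{p-1}-1}{p-1}\quad(p\ne1),\qquad g(r)=\log r\quad(p=1).$$

**Theorem 2.1.** *Let $K$ be a convex constraint and $\gamma>0$. Let $B$ be independent of $Z_\kappa$, with independent $\mathrm{Beta}(p\alpha_i,\nu_i)$ coordinates, and put $N_K(z)=\{E\,M_{K,\kappa}(z-\log B)^p\}^{1/p}$. Then:*

**(a)** *$\hat q_0(\cdot;x)$ is the density of $x(1-B)/(\gamma B)$, and*

$$\hat q_K(y;x)=\hat q_0(y;x)\left(\frac{M_{K,\kappa}(\log(x+\gamma y))}{N_K(\log x)}\right)^p;$$

**(b)** *the risk of $\hat q_0$ is finite and constant, and*

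$$R_\gamma(\theta,\hat q_0)-R_\gamma(\theta,\hat q_K)=A\,p^2\,E\,g\!\left(\frac{M_{K,\kappa}(\theta+Z_\kappa)}{N_K(\theta+Z_\kappa+\log B)}\right), \tag{3}$$

*where $A\in(0,\infty)$ depends only on $(\alpha,\nu,\gamma)$, and $A=1$ for $\gamma=1$.*

**Proof.** Let $q^*$ be the density proportional to $\{\int q(y|\theta)^\gamma\pi(\theta|x)d\theta\}^p$. The posterior expected loss of $\hat q$ is an increasing affine function of the divergence between $q^*$ and $\hat q$. The Bayes density is therefore $q^*$ (Aitchison, 1975; Corcuera and Giummolè, 1999). With $t=x+\gamma y$, we have

$$\int_K\prod_i\beta_i^{-\kappa_i}e^{-t_i/\beta_i}\,d\theta=M_{K,\kappa}(\log t)\prod_i\Gamma(\kappa_i)t_i^{-\kappa_i}.$$

Hence $q^*(y)\propto M_{K,\kappa}(\log t)^p\prod_iy_i^{\nu_i-1}t_i^{-p\alpha_i-\nu_i}$, which gives (a).

For (b), multiply the density of $X$ by $q(y|\theta)^\gamma\hat q_0(y;x)^{1-\gamma}$, and change variables to $t=x+\gamma y$ and $w=x/t$. Up to a constant free of $\theta$, the resulting measure is

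$$\prod_i\beta_i^{-\kappa_i}t_i^{\kappa_i-1}e^{-t_i/\beta_i}\;w_i^{p\alpha_i-1}(1-w_i)^{\nu_i-1}\,dt\,dw .$$

It is thus a finite constant $A$ times the law of $(e^{\theta+Z_\kappa},B)$. For $\gamma\ne1$, this gives $R_\gamma(\theta,\hat q_0)=(1-A)/(\gamma(1-\gamma))$, and (3) follows from (a) and $p(1-\gamma)=p-1$. For $\gamma=1$, the measure is the law of $(X+Y,X/(X+Y))$, and (3) is $E\log(\hat q_K/\hat q_0)$. The risk of $\hat q_0$ in this case is recalled in (4) below. □

Part (a) extends the one-dimensional Kullback-Leibler formula of L'Moudden et al. (2017), and has a normal counterpart in Marchand and Sadeghkhani (2018). For $\gamma=1$, part (b) is the Beta-Gamma coupling used by Li and Komaki (2026).

We record the Kullback-Leibler case separately. Let $\psi$ be the digamma function. For scalar $s$, we have $E\log f_s(Z_s)=s\psi(s)-s-\log\Gamma(s)$. Corollary 3.1 of L'Moudden et al. (2017), summed over coordinates, therefore reads

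$$R^0:=R_1(\theta,\hat q_0)=E\log f_{\alpha+\nu}(Z_{\alpha+\nu})-E\log f_\alpha(Z_\alpha)=\sum_i\int_{\alpha_i}^{\alpha_i+\nu_i}(s\psi'(s)-1)\,ds. \tag{4}$$

**Corollary 2.1.** *The function $\phi_K(\alpha,\theta)=E\log M_{K,\alpha}(\theta+Z_\alpha)$ is finite, and continuous in $\theta$. With $D_K(\alpha,\theta)=E\log f_\alpha(Z_\alpha)-\phi_K(\alpha,\theta)$, we have*

$$R^0-R_1(\theta,\hat q_K)=\phi_K(\alpha+\nu,\theta)-\phi_K(\alpha,\theta), \tag{5}$$

$$R_1(\theta,\hat q_K)=D_K(\alpha+\nu,\theta)-D_K(\alpha,\theta). \tag{6}$$

**Proof.** Since $K$ contains a cube, $0\le-\log M_{K,\alpha}(\theta+z)\le C\{1+\sum_i(|z_i|+e^{z_i})\}$, locally uniformly in $\theta$. This gives finiteness and continuity. For $\gamma=1$, the vector $Z_\kappa+\log B$ is distributed as $Z_\alpha$, so that $N_K=M_{K,\alpha}$. The identities now follow from (3) and (4). □

## 3 Dominance results and minimax predictive densities

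### 3.1 Dominance for block constraints

We first treat a single block. Fix $c\ne0$ and consider the independent variables $T=c\cdot Z_\kappa$ and $S=c\cdot\log B$. Both have densities. Let $k$ and $F$ be the density and cdf of $T$. The function $k$ is positive and smooth, and

$$k(t-v)/k(t-u)\ \text{ is strictly increasing in } t \text{ whenever } u<v. \tag{7}$$

Indeed, (7) expresses strict log-concavity. It holds for each non-zero multiple of a log-Gamma variable, and it is preserved under convolution by the composition formula for totally positive kernels (Karlin, 1968).

For a closed interval $I\neq\mathbb R$ with endpoints $-\infty\le a<b\le\infty$, put

$$M(t)=\int_a^bk(t-v)\,dv,\qquad N(x)=\{E\,M(x-S)^p\}^{1/p},\qquad \Delta_I(u)=E\,g\!\left(\frac{M(u+T)}{N(u+T+S)}\right).$$

Thus $\Delta_I(c\cdot\theta)$ is the expectation in (3) for $K=\{c\cdot\theta\in I\}$. The proof of the next lemma writes a difference of risks as an integral, in the spirit of Kubokawa (1994).

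**Lemma 3.1.** *Let $\gamma>0$. The expectation $\Delta_I(u)$ converges absolutely for $u\in I$. If $I$ is a half-line, $\Delta_I$ vanishes at its endpoint. If $I$ is bounded, $\Delta_I(a)=\Delta_I(b)>0$. In both cases, $\Delta_I$ is strictly larger at interior points than at endpoints.*

**Proof.** *(i) Integrability.* For $p>1$, $g$ is bounded below and the risks in (3) are finite. For $p=1$, Corollary 2.1 applies. For $p<1$, $g$ is bounded above and $N\le1$, so it suffices to show that $E\,M(u+T)^{p-1}<\infty$.

For some $\delta>0$, $M(u+t)$ is bounded below by $F(t+\delta)-F(t)$ or by $F(t)-F(t-\delta)$. Each of these is at least a positive constant times $\min\{F(t),1-F(t)\}$: use the log-concavity of $F$ for $t\le0$, and that of $1-F$ for $t\geq0$. Since $F(T)$ is uniform and $p-1>-1$, the expectation is finite.

The remaining steps are unaffected by reflecting $(T,S,I)$, so we assume $a>-\infty$. If $b=\infty$, we read $k(t-b)$ and $\Delta_I(b)$ as $0$. With $r_x=M(x-S)/N(x)$, we have

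$$E\,r_x^p=1,\qquad \Delta_I(u)=\int_{\mathbb R}E\{k(x-S-u)\,g(r_x)\}\,dx. \tag{8}$$

*(ii) Comparison with the endpoints.* Fix $u\in[a,b)$ and set

$$M_u(t)=\int_u^bk(t-v)\,dv,\qquad J=\frac{M_u}{M},\qquad \ell(t)=\frac{M'(t)}{M(t)}=\frac{k(t-a)}{M(t)}-\frac{k(t-b)}{M(t)} .$$

By (7), $k(t-a)/M(t)$ is strictly decreasing and $k(t-b)/M(t)$ is non-decreasing. Hence $\ell$ is strictly decreasing. For $u=a$, we have $J\equiv1$. For $u>a$, $J$ is strictly increasing, as is seen by dividing $M_u$ and $M-M_u$ by $k(t-u)$.

Consider $Q(x)=E\{M_u(x-S)g(r_x)\}$. Since $g(M/N)=N^{1-p}g(M)+g(1/N)$,

$$Q(x)=N(x)^{1-p}\,E\{(JMg(M))(x-S)\}+g(1/N(x))\,E\{(JM)(x-S)\}.$$

The functions $J$, $M$, $M^p$ and $Mg(M)$ are bounded, smooth and piecewise monotone. They and their products therefore have integrable derivatives. By Fubini's theorem, $N$ and $Q$ are locally absolutely continuous, and we may differentiate under the expectations for almost every $x$. This yields $N'(x)/N(x)=E\{r_x^p\,\ell(x-S)\}$ and

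$$Q'(x)=E\big[\{k(x-S-u)-k(x-S-b)\}g(r_x)\big]+N(x)\,\mathrm{Cov}_x\{J(x-S),\ell(x-S)\}, \tag{9}$$

where $\mathrm{Cov}_x$ is computed under the law of $S$ reweighted by $r_x^p$.

Next, $Q(x)\to0$ as $x\to\pm\infty$. At an end where $M\to0$, this follows from

$$|Q|\le\frac{N+E\,M(x-S)}{|p-1|}\quad(p\neq1),\qquad |Q|\le E|(M\log M)(x-S)|+N|\log N|\quad(p=1).$$

If $b=\infty$ and $x\to\infty$, then $M(x-S)\to1$ and $N(x)\to1$, and bounded convergence applies. Integrating (9) and using (8), we obtain

$$\Delta_I(u)-\Delta_I(b)=-\int_{\mathbb R}N(x)\,\mathrm{Cov}_x\{J(x-S),\ell(x-S)\}\,dx .$$

The covariance is zero for $u=a$ and strictly negative for $a<u<b$. This proves every assertion except the positivity of $\Delta_I(a)$ for bounded $I$.

*(iii) The endpoint value for bounded $I$.* Let $\tilde M,\tilde N,\tilde r_x$ correspond to $[a,\infty)$, and fix $x$. By (7), $M/\tilde M$ is strictly decreasing. Since $Er_x^p=E\tilde r_x^p=1$, the functions $M(t)/N(x)$ and $\tilde M(t)/\tilde N(x)$ cross at a single point $t_0$, the former being larger to its left.

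Put $\lambda=k(t_0-a)/M(t_0)>0$. Because $k(t-a)/M(t)$ is decreasing, $k(x-S-a)-\lambda M(x-S)$ has the sign of $g(r_x)-g(\tilde r_x)$. Hence

$$E\big[k(x-S-a)\{g(r_x)-g(\tilde r_x)\}\big]\ \ge\ \lambda N(x)\,E\big[r_x\{g(r_x)-g(\tilde r_x)\}\big].$$

For $r>0$, the function $s\mapsto rg(s)-s^p/p$ has derivative $s^{p-2}(r-s)$, so its unique maximum is at $s=r$. As $r_x\ne\tilde r_x$ almost surely, the last expectation is strictly greater than $E(r_x^p-\tilde r_x^p)/p=0$. Integrating in $x$ gives $\Delta_I(a)>\Delta_{[a,\infty)}(a)=0$. □

The second lemma follows the quantile argument of L'Moudden et al. (2017). Their star-shaped ordering of Gamma laws is replaced by the dispersive property of log-concave laws (Lewis and Thompson, 1981).

**Lemma 3.2.** *If $\gamma=1$ and $I=[a,b]$ is bounded, then $\Delta_I(u)>\Delta_{[a,\infty)}(u)$ and $\Delta_I(u)>\Delta_{(-\infty,b]}(u)$ for all $u\in I$.*

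**Proof.** Let $G$ be the cdf of $T+S$. The function $k\circ F^{-1}$ is strictly concave, since its derivative is $(\log k)'\circ F^{-1}$. By Jensen's inequality,

$$G'(x)=E\,(k\circ F^{-1})(F(x-S))<k(F^{-1}(G(x))).$$

Thus $\chi=F^{-1}\circ G$ satisfies $0<\chi'<1$. With $s=u-a$ and $w=b-u$, it follows that

$$G(x+s)\le F(\chi(x)+s),\qquad G(x-w)\ge F(\chi(x)-w),$$

and at least one inequality is strict. Since $\chi(T+S)$ is distributed as $T$,

$$\Delta_I(u)-\Delta_{[a,\infty)}(u)=\int\left\{\log\Big(1-\frac{F(\chi(x)-w)}{F(\chi(x)+s)}\Big)-\log\Big(1-\frac{G(x-w)}{G(x+s)}\Big)\right\}dG(x)>0 .$$

The other inequality follows by reflection. □

We can now prove the dominance theorem.

**Theorem 3.1.** *Consider model (1) with arbitrary positive shapes, and let $K$ be the block constraint (2).*

**(a)** *For every $\gamma>0$, $\hat q_K$ dominates $\hat q_0$ on $K$ under $L_\gamma$. The two risks are equal at $\theta\in K$ if and only if, for every $j$, only one of $a_j,b_j$ is finite and $c_j\cdot\theta$ equals it.*

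**(b)** *For every $\gamma>0$, the risk of $\hat q_K$ attains its maximum over $K$ exactly at the points where $c_j\cdot\theta\in\{a_j,b_j\}$ for every $j$.*

**(c)** *Let $K'$ be obtained by deleting one or more of the finite bounds in (2). Under Kullback-Leibler loss, $\hat q_K$ dominates $\hat q_{K'}$ on $K$. The inequality between the risks is strict in the interior of $K$. It is strict on all of $K$ if a deleted bound belongs to a block with two finite bounds.*

**Proof.** Since the supports are disjoint, the pairs $(c_j\cdot Z_\kappa,c_j\cdot\log B)$ are independent. Hence $M_{K,\kappa}$ and $N_K$ factor over the blocks, and the ratio in (3) is a product of independent ratios. Write $\Delta_j=\Delta_{I_j}(c_j\cdot\theta)$ for the quantity associated with the vector $c_j$ and the interval $I_j$ of block $j$. The expectation in (3) equals

$$\frac{\prod_j\{1+(p-1)\Delta_j\}-1}{p-1}\quad(p\ne1),\qquad\qquad\sum_j\Delta_j\quad(p=1).$$

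Each factor $1+(p-1)\Delta_j$ is the expectation of a positive variable. Both expressions are therefore strictly increasing in each $\Delta_j$, and they vanish when all $\Delta_j$ do. Parts (a) and (b) follow from Lemma 3.1.

For (c), the difference of risks is a sum over the blocks. Apply Lemma 3.1 to the blocks left with no bound, and Lemma 3.2 to those which lose one bound out of two. □

**Remark 3.1.** *(A) The case $d=1$, $\gamma=1$ of parts (a) and (c) is Theorem 3.1 of L'Moudden et al. (2017).*

*(B) One may predict only some of the $Y_i$, provided each block contains a predicted coordinate. For the other coordinates, take $\nu_i=0$, $y_i=0$ and $B_i=1$. The variable $S$ still has a density, and the proofs are unchanged. This covers the prediction of $Y_1$ under $\beta_1\ge\beta_2$ considered by Sadeghkhani and Ahmed (2019).*

### 3.2 Necessity of the block structure

Every convex constraint $K\ne\mathbb R$ in dimension one is a block constraint, so we take $d\ge2$. By (5), Kullback-Leibler dominance for all large integer shapes implies that, for some $n_0$,

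$$\phi_K(\alpha,\theta)\le\phi_K(\alpha',\theta)\ \text{ for all }\theta\in K,\text{ whenever }\alpha\text{ and }\alpha'-\alpha\text{ have integer entries}\ge n_0. \tag{10}$$

We show that (10) rules out first curvature of the boundary, and then oblique corners.

Let $Z'_\alpha$ be an independent copy of $Z_\alpha$, and put $V=\sqrt\alpha\,(Z_\alpha-\log\alpha)$ and $V'=\sqrt\alpha\,(Z'_\alpha-\log\alpha)$. Then

$$\phi_K(\alpha,\theta)=E\log P(\theta+U\in K\,|\,V),\qquad U=(V-V')/\sqrt\alpha .$$

The estimates on $V$ used below are collected in Lemma A.1 of the Appendix. In this subsection, $|\cdot|$ is the maximum norm.

**Lemma 3.3.** *A convex constraint satisfying (10) is a polyhedron.*

**Proof.** *(i) Local description.* Single out a coordinate, say the last, and write $x=(\bar x,x_d)$. Let $\Omega$ be the projection of $\operatorname{int}K$ on the other coordinates. Then

$$\operatorname{int}K=\{x:\ \bar x\in\Omega,\ h(\bar x)<x_d<h^+(\bar x)\}, \tag{11}$$

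where $h$ is convex, $h^+$ is concave, and $h<h^+$ on $\Omega$. Each function is either identically infinite, or finite and locally Lipschitz. We show that $h$ is affine if it is finite. The proof for $h^+$ is the same, because the estimates of Lemma A.1 are unaffected by changes of sign.

Translate an arbitrary point of the graph of $h$ to the origin, and let $\xi$ be a subgradient of $h$ there. Put

$$l(x)=x_d-\xi\cdot\bar x,\qquad e(\bar x)=h(\bar x)-\xi\cdot\bar x\ge0,\qquad e^*(\rho)=\max_{|\bar x|\le\rho}e(\bar x).$$

The half-space $H=\{l\ge0\}$ contains $K$. On some cube $\{|x|\le\delta\}$, the set $K$ coincides with $\{l(x)\ge e(\bar x)\}$. We have $e^*(\rho)=O(\rho)$ as $\rho\to0$, and we claim that, for each $\sigma\ge1$,

$$e^*(\rho)=O(\rho^\sigma)\quad\Longrightarrow\quad e^*(\rho)=O(\rho^{\sigma+1/4}). \tag{12}$$

Assume the left side of (12). Let $P_H=P(U\in H|V)$ and $P_K=P(U\in K|V)$. The variable $P_H$ is the cdf of $l(Z'_\alpha)$ evaluated at $l(Z_\alpha)$, so it is uniform on $(0,1)$. Hence

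$$\Lambda(\alpha):=E\log(P_H/P_K)=-1-\phi_K(\alpha,0).$$

For a large integer $n$, take

$$\rho=1/n,\qquad\alpha=(n^2,\dots,n^2,n),\qquad\alpha'=(2n^2,\dots,2n^2).$$

By (10), $\Lambda(\alpha')\le\Lambda(\alpha)$. The constants below do not depend on $n$.

*(ii) A lower bound for $\Lambda(\alpha')$.* Since $\log(P_H/P_K)\ge P_H-P_K$, we have $\Lambda(\alpha')\ge P(U\in H\setminus K)$. The set

$$\{x:\ |\bar x|\le2\rho,\ 0\le l(x)<e(\bar x)\}$$

lies in $H\setminus K$ and in a cube $\{|x|\le C\rho\}$. On that cube, the density of $U$ is at least a positive constant times $\rho^{-d}$, by Lemma A.1(a).

The volume of the set is $\int_{|\bar x|\le2\rho}e$. This is at least $(2\rho)^{d-1}e^*(\rho)$, by Jensen's inequality on the cube of radius $\rho$ centred at a point where $e^*(\rho)$ is attained. Consequently,

$$e^*(\rho)\le C'\rho\,\Lambda(\alpha'). \tag{13}$$

*(iii) An upper bound for $\Lambda(\alpha)$.* Let $L=(\log n)^2$ and $\mathcal E=\{|V|\le L\}$. By Lemma A.1(a), $P(\mathcal E^c)$ tends to zero faster than any power of $\rho$.

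If $|V|\le L$ and $|V'|\le L$, then $|\bar U|\le2L\rho$ and $|U|\le 2L\sqrt\rho\le\delta$. In that case, $U\in H\setminus K$ forces $0\le l(U)<e^*(2L\rho)$. Given $V$ and $\bar V'$, the density of $l(U)$ is at most $\rho^{-1/2}$. On $\mathcal E$ and for large $n$, we thus have

$$P_H-P_K\le\rho^{-1/2}e^*(2L\rho)+P(\mathcal E^c)\le\varepsilon:=\rho^{\sigma-5/8}.$$

Let $\mathcal E_1=\mathcal E\cap\{P_H\ge2\varepsilon\}$. On $\mathcal E_1$, $\log(P_H/P_K)\le2\varepsilon/P_H$. As $P_H$ is uniform, $\mathcal E_1$ contributes at most $2\varepsilon\log(1/(2\varepsilon))$ to $\Lambda(\alpha)$.

The complement of $\mathcal E_1$ has probability at most $3\varepsilon$, and there we use $\log(P_H/P_K)\le|\log P_K|$. Choose $C_0>0$ with $h(\bar x)\le C_0|\bar x|$ near $0$. For large $n$, the event

$$V-V'\in[-1,1]^{d-1}\times[C_0,C_0+1]$$

implies $U\in K$. By Lemma A.1(b), every moment of $|\log P_K|$ is bounded in $n$. By Hölder's inequality, $\mathcal E_1^c$ contributes $O(\varepsilon^{1-1/r})$ for every $r>1$.

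Taking $r$ large, we obtain $\Lambda(\alpha)=O(\rho^{\sigma-3/4})$. Together with (13), this proves (12) along $\rho=1/n$, and hence in general because $e^*$ is monotone.

*(iv) Conclusion.* Eight applications of (12) give $e^*(\rho)=O(\rho^3)$. The base point was arbitrary, so $h(\bar x+v)+h(\bar x-v)-2h(\bar x)=o(|v|^2)$ at every $\bar x\in\Omega$. Schwarz's theorem states that a continuous function on an interval whose second symmetric derivative vanishes everywhere is affine (see Zygmund, 1959). Thus $h$ is affine on every segment, and hence on $\Omega$.

Each coordinate therefore provides at most two closed half-spaces containing $K$. Let $\Pi$ be the intersection of all of them. By (11), a segment in $\operatorname{int}\Pi$ which is parallel to an axis and starts in $\operatorname{int}K$ stays in $\operatorname{int}K$. Any two points of the connected open set $\operatorname{int}\Pi$ are joined by a finite chain of axis-parallel segments within it. Hence $K=\Pi$. □

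Two facets of a polyhedron are called *adjacent* if they meet in a face of dimension $d-2$.

**Lemma 3.4.** *If a polyhedral convex constraint satisfies (10), the normals $c,c'$ of two adjacent facets have disjoint supports.*

**Proof.** Take $\theta$ in the relative interior of the common face. Near the origin, $K-\theta$ coincides with the wedge $W=\{c\cdot x\le0,\ c'\cdot x\le0\}$, where the outer normals $c,c'$ are linearly independent.

Let $w$ be a vector of positive integers and take $\alpha=nw$. As $n\to\infty$, the sets $K_n=\sqrt{nw}\,(K-\theta)$ increase to the wedge $W_w=\sqrt w\,W$. Let $G,G'$ be independent standard normal vectors. Then

$$\phi_K(nw,\theta)=E\log P(V-V'\in K_n|V)\ \longrightarrow\ \Psi(W_w):=E\log P(G-G'\in W_w|G).$$

Indeed, $V$ and $V'$ converge to $G$ and $G'$ in total variation, by Lemma A.1(a) and Scheffé's lemma. This gives the convergence when the logarithms are truncated from below. The truncation can be removed by Lemma A.1(b), since all the $K_n$ contain a fixed box.

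The value $\Psi(W_w)$ is finite. By rotation invariance, it depends only on the opening angle of $W_w$. It is strictly increasing in that angle, since a narrower wedge can be rotated into a wider one.

Given $w$ and $w'$, choose an integer $\lambda$ with $\lambda w_i'>w_i$ for all $i$. Applying (10) to $nw$ and $n\lambda w'$ gives $\Psi(W_w)\le\Psi(W_{\lambda w'})=\Psi(W_{w'})$. By symmetry, equality holds. The angle between the normals $c/\sqrt w$ and $c'/\sqrt w$ of $W_w$ is therefore a constant in $(0,\pi)$.

If $c_ic'_i\ne0$, take $w_i=1$ and let the other entries of $w$ tend to infinity. The angle then tends to $0$ or $\pi$, a contradiction. □

**Theorem 3.2.** *For a convex constraint $K\ne\mathbb R^d$, the following are equivalent.*

**(a)** *$K$ is a block constraint.*

**(b)** *$\hat q_K$ dominates $\hat q_0$ on $K$ under $L_\gamma$, for all $\gamma>0$ and all positive shapes $\alpha,\nu$.*

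**(c)** *There exists $n_0$ such that $R_1(\theta,\hat q_K)\le R_1(\theta,\hat q_0)$ for all $\theta\in\operatorname{int}K$ and all integer shapes $\alpha_i,\nu_i\ge n_0$.*

**Proof.** Theorem 3.1 shows that (a) implies (b), which clearly implies (c). Assume (c), with $d\ge2$. Corollary 2.1 gives (10), including at boundary points. By Lemma 3.3, $K$ is a polyhedron. Denote its facets by $F_j$ and their outer unit normals by $c_j$. By Lemma 3.4, the normals of adjacent facets have disjoint supports, and in particular are orthogonal. We finish with an argument familiar from the theory of acute-angled polyhedra (see Coxeter, 1934).

Within its hyperplane, $F_j$ is cut out by the inequalities of the facets adjacent to it. These inequalities are invariant under translation along $c_j$. Hence the orthogonal projection of $K$ on that hyperplane lies in $F_j$. For $l\ne j$, a relative interior point $x$ of $F_l$ projects to a point $x+sc_j\in K$ with $s>0$. It follows that

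$$c_l\cdot c_j\le0\qquad\text{for all }l\ne j .$$

Now let $F_l$ and $F_j$ be distinct and not adjacent. The function $x\mapsto c_l\cdot x$ is bounded above on $F_j$. By Farkas' lemma, $c_l=\lambda c_j+v$, where $\lambda\in\mathbb R$ and $v$ is a non-negative combination of the normals of the facets adjacent to $F_j$. Then $v\cdot c_j=0$, so that $v\cdot v=v\cdot c_l\le0$. Thus $v=0$ and $c_l=-c_j$.

Any two facet normals are therefore opposite or have disjoint supports. Grouping the opposite pairs gives (2). □

### 3.3 Minimax predictive densities

General conditions for the minimaxity of $\hat q_0$ under constraints are given by Kubokawa et al. (2013). For one-sided blocks, a direct argument is short.

**Corollary 3.1.** *If each block in (2) has only one finite bound, then $\hat q_K$ is minimax on $K$ under Kullback-Leibler loss, and the minimax risk is $R^0$.*

**Proof.** The set $K$ contains cubes $Q$ of arbitrarily large side. By (5) and $\phi_Q\le0$, the Bayes risk for the uniform prior on $Q$ is at least $R^0$ plus the average of $\phi_Q(\alpha,\theta)$ over $Q$.

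When the side is at least 2, each $\theta\in Q$ is a vertex of a unit cube contained in $Q$, so $\phi_Q(\alpha,\theta)$ is bounded below uniformly. By monotone convergence, it tends to $0$ as the distance from $\theta$ to $\partial Q$ tends to infinity. The average thus tends to $0$ as the side grows, and the minimax risk is at least $R^0$. Theorem 3.1(a) completes the proof. □

## 4 Risk bounds for arbitrary convex constraints

Theorem 3.2 raises two questions. The first is how large the risk can be for other convex constraints. The second is whether proportional shapes restore dominance, as proportional covariances do in the normal model.

We answer both with the help of a known factorization of Gamma variables through positive stable laws, in the line of Shanbhag and Sreehari (1977). We include its proof.

**Lemma 4.1.** *For $\lambda>1$, there is a random vector $W$, independent of $Z_\alpha$, such that $Z_\alpha+W$ is distributed as $\lambda Z_{\lambda\alpha}$.*

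**Proof.** It suffices to take $d=1$. Let $\zeta$ be positive stable, with $Ee^{-t\zeta}=\exp(-t^{1/\lambda})$. For $s>0$,

$$E\zeta^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t^{1/\lambda}}dt=\frac{\lambda\Gamma(\lambda s)}{\Gamma(s)} .$$

Let $W$ be distributed as $-\log\zeta$ under the law of $\zeta$ reweighted by $\zeta^{-\alpha}$. For $s>-\alpha$,

$$Ee^{s(Z_\alpha+W)}=\frac{\Gamma(\alpha+s)}{\Gamma(\alpha)}\,\frac{E\zeta^{-\alpha-s}}{E\zeta^{-\alpha}}=\frac{\Gamma(\lambda\alpha+\lambda s)}{\Gamma(\lambda\alpha)}=Ee^{s\lambda Z_{\lambda\alpha}} .\qquad\square$$

**Theorem 4.1.** *Consider model (1) with arbitrary positive shapes, and let $\tau=\max_i\nu_i/\alpha_i=\nu_j/\alpha_j$. Let $\bar R$ be the supremum of $R_1(\theta,\hat q_K)$ over all convex constraints $K$ and all $\theta\in K$. Then*

$$d\log(1+\tau)-\nu_j-\alpha_j\Big(\frac{\alpha_j}{1+\alpha_j}\Big)^d\ \le\ \bar R\ \le\ d\log(1+\tau). \tag{14}$$

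*The lower bound holds even if the supremum is restricted to polyhedral cones, with $\theta$ at the vertex.*

**Proof.** By translation, we take $\theta=0\in K$. We write

$$D(\alpha)=D_K(\alpha,0)=-E\log\frac{M_{K,\alpha}(Z_\alpha)}{f_\alpha(Z_\alpha)}.$$

*(i) Upper bound.* Let $\lambda>1+\tau$, and let $\tilde f$ be the density of $\lambda Z_{\lambda\alpha}$. By Lemma 4.1, $\tilde f(z)=Ef_\alpha(z-W)$. Convexity gives $\lambda K\supset K$, so that

$$\begin{aligned}
\frac{M_{K,\lambda\alpha}(z/\lambda)}{f_{\lambda\alpha}(z/\lambda)}
&=\lambda^{-d}\,\frac{\int_{\lambda K}\tilde f(z-u)\,du}{\tilde f(z)}
\ \ge\ \lambda^{-d}\,\frac{E\,M_{K,\alpha}(z-W)}{E\,f_\alpha(z-W)}\\
&=\lambda^{-d}\,E\left[\frac{M_{K,\alpha}(Z_\alpha)}{f_\alpha(Z_\alpha)}\,\Big|\,Z_\alpha+W=z\right].
\end{aligned}$$

Take logarithms, apply Jensen's inequality to the conditional expectation, and integrate against $\tilde f$. This gives $D(\lambda\alpha)\le D(\alpha)+d\log\lambda$.

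Every entry of $\lambda\alpha-(\alpha+\nu)$ is positive. By (6), $D(\lambda\alpha)-D(\alpha+\nu)$ is then a Kullback-Leibler risk, and hence non-negative. Therefore

$$R_1(0,\hat q_K)=D(\alpha+\nu)-D(\alpha)\le d\log\lambda .$$

Letting $\lambda\downarrow1+\tau$ proves the upper bound.

*(ii) Lower bound.* Assume that $j=1$, and take

$$K=K_\varepsilon=\{u:\ u_1\ge0,\ |u_i|\le\varepsilon u_1\text{ for }i\ge2\}.$$

Put $G=e^{Z_\alpha}$. The substitution $u=v(1,\varepsilon w)$ gives $M_{K,\alpha}(Z_\alpha)/f_\alpha(Z_\alpha)=(2\varepsilon)^{d-1}I_\varepsilon$, where

$$I_\varepsilon=2^{1-d}\int_{[-1,1]^{d-1}}\int_0^\infty v^{d-1}\exp\Big\{\sum_i\big(-\alpha_iu_i+G_i(1-e^{-u_i})\big)\Big\}\,dv\,dw .$$

For small $\varepsilon$, the exponent is at most $-\alpha_1v/2+\sum_iG_i$. For $v\le1$, it is at least $-\sum_i\alpha_i-2\sum_iG_i$. Thus $|\log I_\varepsilon|\le C+2\sum_iG_i$. Dominated convergence, applied first to $I_\varepsilon$ and then to $E\log I_\varepsilon$, gives, as $\varepsilon\to0$,

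$$\begin{aligned}
D(\alpha)+(d-1)\log(2\varepsilon)\ &\longrightarrow\ -E\log\int_0^\infty v^{d-1}e^{-\alpha_1v+G_1(1-e^{-v})}dv\\
&=\ d\log\alpha_1-\log\Gamma(d)-\alpha_1+\eta(\alpha_1).
\end{aligned}$$

Here $\eta(\alpha_1)=-E\log E\{\exp(-G_1e^{-G_0/\alpha_1})\,|\,G_1\}$, with $G_0\sim\mathrm{Ga}(d,1)$ independent of $G_1$. By Jensen's inequality,

$$0\le\eta(\alpha_1)\le EG_1\,Ee^{-G_0/\alpha_1}=\alpha_1\Big(\frac{\alpha_1}{1+\alpha_1}\Big)^d .$$

The same calculation applies to $\alpha+\nu$. By (6),

$$R_1(0,\hat q_{K_\varepsilon})\ \longrightarrow\ d\log(1+\tau)-\nu_1+\eta(\alpha_1+\nu_1)-\eta(\alpha_1),$$

which is at least the left side of (14). □

**Corollary 4.1.** *Let $\nu=\tau\alpha$ with $\tau>0$.*

**(a)** *For every convex constraint $K$ and every $\theta\in K$, $R_1(\theta,\hat q_K)<2R^0$.*

**(b)** *For every $d\ge2$ and all $\alpha_2,\dots,\alpha_d$, Kullback-Leibler dominance fails for some polyhedral cone whenever $\alpha_1$ is small enough.*

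**(c)** *If all $\alpha_i$ equal $s$, then $\lim_{d\to\infty}\bar R/R^0$ exists, exceeds $1$ for every $s>0$, and tends to $2$ as $s\to\infty$.*

**Proof.** Comparing $\psi'(t)=\sum_{n\ge0}(t+n)^{-2}$ with the corresponding integral gives the standard relations

$$\frac1{2t}<t\psi'(t)-1<\frac1t,\qquad\lim_{t\to\infty}t\{t\psi'(t)-1\}=\frac12 .$$

By (4), $R^0=\sum_ir(\alpha_i)$, where $r(s)=\int_s^{(1+\tau)s}(t\psi'(t)-1)\,dt$. Hence

$$\tfrac12\log(1+\tau)<r(s)<\log(1+\tau),\qquad \lim_{s\to\infty}r(s)=\tfrac12\log(1+\tau).$$

Part (a) follows from the upper bound in (14). For (b), the lower bound with $j=1$ gives

$$\bar R-R^0\ge\log(1+\tau)-r(\alpha_2)-(1+\tau)\alpha_1,$$

which is positive for small $\alpha_1$. For (c), (14) shows that the limit equals $\log(1+\tau)/r(s)$. □

## 5 Illustrations and final comments

- Theorem 3.1 covers coordinatewise bounds, an order $\beta_1\ge\beta_2$, a bounded ratio $a\le\beta_1/\beta_2\le b$, a bound on a geometric mean, and any combination of these on disjoint groups of populations. For $d=2$, $\beta_1\ge\beta_2$ and Kullback-Leibler loss, the dominating minimax density is
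$$\hat q_K(y;x)=\hat q_0(y;x)\;\frac{\mathcal B_{\alpha+\nu}\big(\frac{x_1+y_1}{x_1+x_2+y_1+y_2}\big)}{\mathcal B_{\alpha}\big(\frac{x_1}{x_1+x_2}\big)},$$
where $\mathcal B_\alpha$ is the $\mathrm{Beta}(\alpha_1,\alpha_2)$ cdf.

- The restrictions $\beta_1\le\beta_2\le\beta_3$, $\ 1\le\beta_1\le\beta_2$, and $\beta_1+\beta_2\le1$ are convex constraints on $\theta$, but not block constraints. By Theorem 3.2, each admits arbitrarily large integer shapes for which truncation increases the Kullback-Leibler risk at some interior point.

- Failure also occurs in small balanced problems. Take four exponential populations, with one past and one future observation from each. Then $R^0=4\psi(2)\approx1.6911$, while (14) gives $\bar R\ge4\log2-\frac{17}{16}\approx1.7101$.

- Theorem 3.2 characterizes dominance for all shapes. It does not describe the constraints that give dominance for one fixed pair $(\alpha,\nu)$. Theorem 3.1(c), Corollary 3.1 and the results of Section 4 are proved for Kullback-Leibler loss only.

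## Appendix

We prove here the uniform estimates used in Section 3.2.

**Lemma A.1.** *For scalar $s\ge1$, let $V_s=\sqrt s\,(Z_s-\log s)$.*

**(a)** *The density of $V_s$ is at most $1$, and converges pointwise to the standard normal density as $s\to\infty$. Uniformly in $s\ge1$, it is bounded away from $0$ on compact sets, and $P(|V_s|>v)\le Ce^{-v/6}$.*

**(b)** *Let $V,V'$ be independent copies of a vector with independent coordinates $V_{\alpha_1},\dots,V_{\alpha_d}$. For every bounded box $Q$ with non-empty interior and every $r\ge1$,*

$$\sup_{\alpha_1,\dots,\alpha_d\ge1}E\,\big|\log P(V-V'\in Q\,|\,V)\big|^r<\infty .$$

**Proof.** The density of $V_s$ is $A_se^{-\omega_s(v)}$, where

$$\omega_s(v)=s\big(e^{v/\sqrt s}-1-v/\sqrt s\big),\qquad A_s=s^{s-1/2}e^{-s}/\Gamma(s).$$

Stirling's bounds give $\frac13<A_s<\frac12$ and $A_s\to(2\pi)^{-1/2}$. Also, $0\le\omega_s(v)\le v^2e^{|v|}/2$ and $\omega_s(v)\to v^2/2$. Since $\omega_s''\ge e^{-1}$ on $[-1,1]$, convexity gives $\omega_s(v)\ge|v|/(2e)\ge|v|/6$ for $|v|\ge1$. This proves (a).

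The same bounds show that $Ee^{\omega_s(V_s)/2}$ is bounded in $s$. All moments of $|V_s|$ and of $\omega_s(V_s)$ are therefore bounded in $s$. The identity

$$\omega_s(v+u)=e^{u/\sqrt s}\omega_s(v)+v\sqrt s\,(e^{u/\sqrt s}-1)+\omega_s(u)$$

gives $\omega_s(v+u)\le C\{1+|v|+\omega_s(v)\}$ for $u$ in a bounded set, uniformly in $s\ge1$. Since

$$P(V-V'\in Q|V)=\int_Q\prod_iA_{\alpha_i}e^{-\omega_{\alpha_i}(V_i-u_i)}du,$$

we obtain $0\le-\log P(V-V'\in Q|V)\le C'\sum_i\{1+|V_i|+\omega_{\alpha_i}(V_i)\}$, and (b) follows. □

## References

Aitchison, J. (1975). Goodness of prediction fit. *Biometrika*, **62**, 547-554.

Corcuera, J.M. and Giummolè, F. (1999). A generalized Bayes rule for prediction. *Scandinavian Journal of Statistics*, **26**, 265-279.

Coxeter, H.S.M. (1934). Discrete groups generated by reflections. *Annals of Mathematics*, **35**, 588-621.

Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. *Electronic Journal of Statistics*, **5**, 172-191.

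Hartigan, J. (2004). Uniform priors on convex sets improve risk. *Statistics & Probability Letters*, **67**, 285-288.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Komaki, F. (2026). Bayesian prediction in Gamma models: admissibility and infinitesimal prediction. arXiv:2606.18700.

Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *Annals of Statistics*, **22**, 290-299.

Kubokawa, T., Marchand, É., Strawderman, W.E. and Turcotte, J-P. (2013). Minimaxity in predictive density estimation with parametric constraints. *Journal of Multivariate Analysis*, **116**, 382-397.

Lewis, T. and Thompson, J.W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability*, **18**, 76-90.

Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

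L'Moudden, A., Marchand, É., Kortbi, O. and Strawderman, W.E. (2017). On predictive density estimation for Gamma models with parametric constraints. *Journal of Statistical Planning and Inference*, **185**, 56-68.

Marchand, É. and Sadeghkhani, A. (2018). On predictive density estimation with additional information. *Electronic Journal of Statistics*, **12**, 4209-4238.

Sadeghkhani, A. and Ahmed, S.E. (2019). Predicting the scoring time in hockey. arXiv:1903.10889.

Shanbhag, D.N. and Sreehari, M. (1977). On certain self-decomposable distributions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **38**, 217-222.

Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd edition. Cambridge University Press.
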